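# Thompson Sampling with Causal Bounds: Sharp Limits for Local Priors in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confounded source data confine the mean of each bandit arm to an interval, called its causal bound. Zhang and Bareinboim proved that B-kl-UCB makes $O(\log\log T)$ pulls of an arm whose upper bound is below the best mean, however small the margin between the two. They conjectured that their Thompson sampling algorithm, B-TS, has the same regret bound. For Bernoulli rewards, we show that B-TS meets that bound to leading order on each fixed instance, but not uniformly in the margin. At zero margin, provided the best mean exceeds every lower bound, it pays exactly half the Lai–Robbins cost. Our main result covers every *local* choice of priors, in which the arms have independent priors, each determined by the arm's own interval. If Thompson sampling with such priors keeps the usual guarantee of $O(\log T/\Delta^2)$ pulls at gap $\Delta$, then at small margins it must pull an arm with mean $\mu$ and upper bound near $h$ at least

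$$
\Big(\frac12-o(1)\Big)\frac{\log T}{KL(\mu,h)}\cdot\frac{\log\log\log T}{\log\log T}
$$

times in expectation. An explicit prior attains this bound, including the constant. If the guarantee is relaxed to $O((\log T)^{1+\alpha}/\Delta^2)$ with $0<\alpha<1$, the optimal order becomes $(\log T)^{1-\alpha}$.

## Keywords

Causal Bounds; Transfer Learning; Thompson Sampling; Regret Lower Bounds

## 1. INTRODUCTION

A bandit agent can often observe the record of another agent that acted in the same environment. Under unobserved confounding, this record need not identify the mean $\mu_a$ of an arm $a$, but it yields an interval $[l_a,h_a]$ that contains it. Zhang and Bareinboim [15] proposed two ways of using these intervals. B-kl-UCB clips the kl-UCB index [4] at $h_a$. B-TS runs Thompson sampling (TS) with the uniform prior on $[l_a,h_a]$.

The gain from transfer is largest when $h_a$ is below the best mean $\mu^*$. B-kl-UCB then pulls arm $a$ at most $4+4e\log\log T$ times in expectation, whatever the *margin* $\mu^*-h_a$. The analysis of B-TS was left open in [15], with the conjecture that its regret bound is asymptotically the same.

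Later work has mainly developed index policies. Gong, You and Zhang [6] obtain $O(1)$ pulls of such arms with a clipped UCB index, and Sharma et al. [13] use mean bounds to lower exploration rates. Lattimore and Munos [11] study bounded regret under general structure. On the sampling side, TS with uniform priors on $[0,1]$ attains the Lai–Robbins bound [1, 9, 10]. Bubeck and Liu [3] obtain bounded regret when $\mu^*$ and a lower bound on the gaps are known, and Wang [14] analyzes a variant of TS under structural constraints. It is also known that a poor prior can harm TS [8, 12]. To our knowledge, no earlier result determines how TS behaves at small margins, or what the best prior can achieve there.

This paper answers both questions for Bernoulli rewards and local priors. Our contributions are as follows.

1. We prove a lower bound for all local priors, with no smoothness assumption (Theorem 1). It shows that a prior can reach $O(\log\log T)$ uniformly in the margin only by violating the guarantee $O((\log T)^{1+\alpha}/\Delta_a^2)$ for every $\alpha<1$. Algorithms that ignore the causal bounds already have this guarantee with $\alpha=0$ [2], so such a prior causes negative transfer.
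2. We construct priors that match the lower bound, with the exact constant when $\alpha=0$ (Theorem 2 and Corollary 1).
3. We settle the conjecture on B-TS (Corollary 2). It holds to leading order on fixed instances and fails uniformly in the margin. As $\mu^*$ falls through $h_a$, the coefficient of $\log T/KL$ moves from $0$ through $1/2$ to $1$, and we compute the transition.

## 2. PRELIMINARIES

### 2.1 Multi-Armed Bandits with Causal Bounds.

There are $K\ge2$ Bernoulli arms with means $\mu_a\in[l_a,h_a]$, where $0<l_a<h_a<1$. Write $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $l_{max}=\max_al_a$. Let $N_a(T)$ be the number of pulls of arm $a$ in $T$ rounds. The regret is $\sum_a\Delta_a\mathbb E[N_a(T)]$. The *count* of arm $a$ in round $t$ is $N_a(t-1)$. We always take $T\ge3$.

We regard the rewards of each arm as drawn in advance and stored in a *table*. The mean of the first $n$ entries is $\hat\mu_{a,n}$, with $\hat\mu_{a,0}=\mu_a$. We drop the index $a$ when the arm is clear.

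All intervals lie in $[\kappa,1-\kappa]$ for an arbitrary fixed $\kappa>0$, and $v=\kappa(1-\kappa)\le1/4$. Positive constants $c,C$ may change from line to line. They may depend on $\kappa$, on the choice of priors and on quantities declared fixed, but not on $T$.

By [15, Theorem 4], B-kl-UCB satisfies

$$
\mathbb E[N_a(T)]\le4+4e\log\log T\qquad\text{whenever }h_a<\mu^*.\tag{1}
$$

### 2.2 Thompson Sampling with Local Priors.

DEFINITION 1 (LOCAL RULE). *A local rule assigns to every interval $[l,h]\subset(0,1)$ a Borel probability measure on that interval. The prior $\pi_a$ of arm $a$ is the measure assigned to $[l_a,h_a]$.*

After $n$ pulls, an arm's posterior is proportional to $L_n(\theta)\pi(d\theta)$, where

$$
L_n(\theta)=\exp\big(-n\,KL(\hat\mu_n,\theta)\big)\le1
$$

is the likelihood divided by its maximum, and $KL$ is the Bernoulli divergence. In round $t$, TS draws independent samples $\theta_a(t)$ from the posteriors and pulls an arm with the largest sample. Ties may be broken by any nonanticipating method. B-TS is the rule that assigns uniform measures. Its removal of arms with $h_a<l_{max}$ has no effect, since they never have the largest sample.

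DEFINITION 2 (SAFETY). *A local rule is $\alpha$-safe if for every $\kappa$ there is $C$ such that*

$$
\mathbb E[N_a(T)]\le C\,(\log T)^{1+\alpha}/\Delta_a^2
$$

*for all $T$, all instances with intervals in $[\kappa,1-\kappa]$, and all suboptimal arms $a$.*

B-kl-UCB satisfies this inequality with $\alpha=0$. Indeed, the proof of [15, Theorem 4] bounds its expected pulls by the right side of (1), plus the pulls made while the arm's kl-UCB index is at least $\mu^*$. The latter have expectation $O(\log T/\Delta_a^2)$ by Pinsker's and Hoeffding's inequalities.

We use two elementary facts. For $p\in[0,1]$ and $q\in[\kappa,1-\kappa]$,

$$
2(p-q)^2\le KL(p,q)\le(p-q)^2/v.\tag{2}
$$

If the rewards have mean $\mu$, independence gives

$$
\mathbb E_\mu\Big[\frac{L_n(\theta)}{L_n(\theta')}\Big]=\Big(1+\frac{(\theta-\theta')(\mu-\theta')}{\theta'(1-\theta')}\Big)^n.\tag{3}
$$

## 3. THE CHALLENGE OF SMALL MARGINS

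Consider Task 1 of [15], in which the source distribution of the action $X$ and the reward $Y$ is observed. Let $(X,Y)$ take the values $(1,1),(1,0),(2,1),(2,0)$ with probabilities $0.1,0.2,0.2,0.5$. The causal bounds are $[0.1,0.8]$ for arm 1 and $[0.2,0.5]$ for arm 2. The reward of the action not taken is unconstrained, so every pair of means in these intervals is possible.

Take $(\mu_1,\mu_2)=(0.5,0.25)$. For fixed intervals and horizon, $\mathbb E[N_2(T)]$ is a polynomial in the means. Hence (1) persists as $\mu_1\downarrow0.5$, and B-kl-UCB has regret at most $1+e\log\log T$. Corollary 2 will show that B-TS has regret asymptotic to $\log T/(8\,KL(0.25,0.5))\approx0.96\log T$.

The intuition is as follows. In round $t$, the sample of the best arm falls about $t^{-1/2}$ below $\mu^*=h_2$ with appreciable probability. Arm 2 then wins by sampling within $t^{-1/2}$ of its upper bound. These windows have total length of order $\sqrt T$, so arm 2 is explored until $e^{-N_2KL}\sqrt T\approx1$. The next two lemmas make this precise for general priors.

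LEMMA 1. *Consider an arm with mean $\mu$ and prior $\pi$. With probability $1-O(1/\log\tau)$, its table has the following property for all $n\le\tau$ simultaneously. Suppose that $ns^2\le1\le4(n+1)s^2$, that $I\subset[l,h]\cap[\mu-2s,\mu+2s]$, and that*

$$
\pi([\mu-js,\mu+js])\le De^j\pi(I)\qquad\text{for all integers }j\ge1.\tag{4}
$$

*Then the posterior mass of $I$ after $n$ pulls is at least $(\log\tau)^{-C}/D$, for $\tau$ large.*

PROOF. Put $R^2=2\log\log\tau$. By Hoeffding's maximal inequality, the bound $\sqrt n|\hat\mu_n-\mu|\le R$ fails somewhere in a block $2^i\le n\le2^{i+1}$ with probability at most $2e^{-R^2}$. It therefore holds for all $n\le\tau$ with the stated probability. Assume that it does.

By (2), $L_n\ge e^{-(R+2)^2/v}$ on $I$. If $|\theta-\mu|\ge(j-1)s$, then

$$
n\,KL(\hat\mu_n,\theta)\ge n(\theta-\mu)^2-2R^2\ge(j-1)^2/4-1-2R^2 .
$$

Hence $\int L_n\,d\pi\le D\pi(I)e^{1+2R^2}\sum_{j\ge1}e^{j-(j-1)^2/4}$. The posterior mass of $I$ is thus at least $e^{-CR^2}/D$. □

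LEMMA 2. *Consider a sequence of instances with horizons $\tau\to\infty$ and thresholds $y$. Let $\mu_a$ be fixed, and let $h_a$ and $y$ tend to some $h^\circ>\mu_a$. Suppose that, with probability $1-o(1)$, the tables have the following property: in each round $t\in(\tau/2,\tau]$ with $N_a(t-1)\le\sqrt\tau$, all other arms sample strictly below $y$ with conditional probability at least $\rho$. If $q=\tau\rho\,\pi_a([y,1])\to\infty$, then*

$$
\mathbb E[N_a(\tau)]\ge(1-o(1))\frac{\log q}{KL(\mu_a,h^\circ)}.
$$

PROOF. Fix $\eta\in(0,1)$ and put $n_0=\lfloor(1-\eta)\log q/KL(\mu_a,h^\circ)\rfloor$. Since $q\le\tau$, eventually $n_0\le\sqrt\tau$. The function $KL$ is bounded and uniformly continuous on $[0,1]\times[\kappa,1-\kappa]$. By the strong law, with probability $1-o(1)$,

$$
n\,KL(\hat\mu_{a,n},\theta)\le(1-\eta/2)\log q\qquad\text{for all }n\le n_0,\ \theta\in[y,h_a].
$$

As $L_n\le1$, the posterior mass of $[y,1]$ is then at least $q^{\eta/2-1}\pi_a([y,1])$.

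Condition on tables with this property and the assumed one. While its count is at most $n_0$, arm $a$ is pulled in each round of $(\tau/2,\tau]$ with probability at least $q^{\eta/2}/\tau$. So the probability of $N_a(\tau)\le n_0$ is bounded by the probability that a binomial variable with mean at least $q^{\eta/2}/2$ is at most $n_0=O(\log q)$. This tends to zero. Now let $\eta\downarrow0$. □

## 4. CAUSAL BOUNDS AS PRIORS: A LOWER BOUND

Lemma 2 suggests a repair, namely to put less prior mass near the upper end of each interval. This section shows how far that can go. Put

$$
\varphi(T)=\frac{\log T}{2}\cdot\frac{\log\log\log T}{\log\log T}.
$$

THEOREM 1 (LOWER BOUND FOR LOCAL RULES). *Let $0\le\alpha<1$, and let a local rule be $\alpha$-safe on two-armed instances. Fix numbers $l_1<h^\circ<h_1$ and $l_2\le\mu_2<h^\circ$ in $(0,1)$. There are values $h_2<\mu_1$, depending on $T$ and both tending to $h^\circ$, for which*

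$$
\mathbb E[N_2(T)]\ge\begin{cases}(1-o(1))\,\varphi(T)/KL(\mu_2,h^\circ)&\text{if }\alpha=0,\\ c\,(\log T)^{1-\alpha}&\text{if }0<\alpha<1.\end{cases}
$$

*If the prior on $[l_1,h_1]$ has a density bounded away from zero and infinity near $h^\circ$, the same bounds hold on the fixed instance $h_2=\mu_1=h^\circ$.*

On these instances B-kl-UCB obeys (1). The gap stays bounded away from zero, so the difference in pulls is also a difference in regret.

The proof needs two further lemmas. Let $\pi$ be the prior assigned to $[l,h]$, and define

$$
F(w)=\pi([h-w,h]),\qquad g(u)=e^{2u}F(e^{-u}),\qquad G(u)=1+2\int_0^ug(t)\,dt .
$$

For $x\in[0,1]$ and $z\in(0,1]$ we have $\max(x,z)^{-2}=1+\int_z^12s^{-3}\,\mathbb I\{x\le s\}\,ds$. Therefore

$$
G(u)=\int\max(h-\theta,e^{-u})^{-2}\,\pi(d\theta).\tag{5}
$$

The first lemma shows that safety forces the mass near $h$ at each scale to pay for the mass at coarser scales. The danger is that an unlucky optimal arm is abandoned for a long time. This mechanism also underlies the lower bounds of Honda and Takemura [8] and Fan and Glynn [5]. Here we average the change of measure over the prior itself, which gives an inequality valid for arbitrary priors.

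LEMMA 3. *Under the safety assumption of Theorem 1, there are $c,u_0>0$ such that, for every interval in $[\kappa,1-\kappa]$,*

$$
g(u)\ge c\,u^{-\alpha}G(u-\log u)\qquad\text{for all }u\ge u_0.
$$

PROOF. Let $u$ be large and $w=e^{-u}$. Give arm 1 the interval $[l,h]$ and mean $h$. Give arm 2 the interval $[h-w,h-w/2]$ and mean $h-w$. Set

$$
n_*=\lfloor w^{-2}\rfloor,\qquad B=\lceil w^{-3}e^{4u/v}\rceil,\qquad T=(n_*+1)B.
$$

Then $\log T=O(u)$. Safety, applied with $\kappa/2$, gives

$$
\mathbb E[N_2(T)]+n_*+1\le Cu^{1+\alpha}/w^2.\tag{6}
$$

*Waiting times.* Let $p_n$ be the posterior mass of $[h-w,h]$ after $n$ pulls of arm 1. At count $n$, arm 1 is pulled with probability at most $p_n$ per round. Let $\Gamma_n$ be the number of rounds spent at this count in an infinite run, with $\Gamma_n=\infty$ if the count is never reached. Given the tables, $\mathbb P(\Gamma_n>k)\ge(1-p_n)^k$. With $b=\min(1,p_n+1/B)$, it follows that

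$$
\mathbb E[\min(\Gamma_n,B)\mid\text{tables}]\ge\frac{1-(1-b)^B}{b}\ge\frac1{2(p_n+1/B)}.
$$

Among the first $T$ rounds, those with count at most $n_*$ number

$$
\min\Big(T,\sum_{n\le n_*}\Gamma_n\Big)\ge\sum_{n\le n_*}\min(\Gamma_n,B).
$$

At most $n_*+1$ of them pull arm 1. Hence

$$
\mathbb E[N_2(T)]+n_*+1\ge\frac12\sum_{n=0}^{n_*}\mathbb E_h\Big[\frac1{p_n+1/B}\Big].\tag{7}
$$

*Change of measure.* Write $p_n=D_n/Z_n$, where

$$
D_n=\int_{[h-w,h]}\frac{L_n(\theta)}{L_n(h)}\pi(d\theta),\qquad Z_n=\int\frac{L_n(\theta)}{L_n(h)}\pi(d\theta).
$$

The ratio $L_n(\theta)/L_n(h)$ is the density of the first $n$ rewards under mean $\theta$ with respect to mean $h$. Thus

$$
\mathbb E_h\Big[\frac1{p_n+1/B}\Big]=\mathbb E_h\Big[\frac{Z_n}{D_n+Z_n/B}\Big]=\int\mathbb E_\theta\Big[\frac1{D_n+Z_n/B}\Big]\pi(d\theta).\tag{8}
$$

Fix $\theta=h-x$ and an integer $0\le n\le u/\max(x,uw)^2$. Then $n\le n_*$, $nx^2\le u$ and $nxw\le1$. We bound the two terms in the denominator.

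- By (3), $\mathbb E_\theta D_n\le e^{1/v}F(w)$. So $D_n\le4e^{1/v}F(w)$ with probability at least $3/4$.
- By Chebyshev's inequality, $n(\hat\mu_n-\theta)^2\le1$ with probability at least $3/4$. In that case (2) gives $Z_n\le1/L_n(h)\le e^{(2nx^2+2)/v}\le e^{4u/v}$, so $Z_n/B\le w^3$.

The inner expectation in (8) is therefore at least $c/(F(w)+w^3)$. There are at least $u/\max(x,uw)^2$ eligible integers $n$. Summing over them and using (5)–(8), we obtain

$$
\frac{u\,G(u-\log u)}{F(w)+w^3}\le\frac{Cu^{1+\alpha}}{w^2}.
$$

Equivalently, $G(u-\log u)\le Cu^\alpha(g(u)+w)$. Since $G\ge1$ and $u^\alpha w\to0$, the term in $w$ can be absorbed into the left side. □

LEMMA 4. *Under the same assumption, as $u\to\infty$ and uniformly over intervals in $[\kappa,1-\kappa]$,*

$$
\log g(u)\ge\begin{cases}(1-o(1))\,u\log\log u/\log u&\text{if }\alpha=0,\\ c'u^{1-\alpha}\ \text{ for some }c'>0&\text{if }0<\alpha<1.\end{cases}
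$$

PROOF. Let $c,u_0$ be as in Lemma 3. Take $\eta>0$ and $d$ with $\max(u_0,\log u)\le d\le u$. Suppose that $s\ge0$ and $s+(1+\eta)d\le u$. Since $G$ is nondecreasing, Lemma 3 gives $g(t)\ge cu^{-\alpha}G(s)$ for $t\in[s+d,s+(1+\eta)d]$. Integrating,

$$
G(s+(1+\eta)d)\ge2c\eta d\,u^{-\alpha}G(s).
$$

Iterate from $G(0)=1$ and apply Lemma 3 once more:

$$
g(u)\ge cu^{-\alpha}G(u-d)\ge cu^{-\alpha}\big(2c\eta d\,u^{-\alpha}\big)^{\lfloor(u-d)/((1+\eta)d)\rfloor}.
$$

For $\alpha=0$, take $d=\log u$, let $u\to\infty$, and then let $\eta\downarrow0$. For $\alpha>0$, take $\eta=1$ and $d=u^\alpha/c$. □

PROOF (**Proof of Theorem 1**). *Support.* We first show that $\pi_1$ gives positive mass to every open interval $V\subset(l_1,h_1)$. Suppose not. Give arm 2 a closed interval inside $V$, and let $\mu_1$ be its midpoint. Arm 1 is then pulled exactly when its sample lies above $V$, so the law of the actions does not depend on $\mu_2$. Apply safety with $\mu_2$ at each endpoint in turn. This gives $T=\mathbb E[N_1(T)]+\mathbb E[N_2(T)]=O(\log^2T)$, a contradiction.

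*Choice of instance.* Let $s=T^{-1/2}$ and $I_i=[is,(i+1)s)$. Choose an integer $k$ that maximizes $\pi_1(I_k)e^{-|k-h^\circ/s|}$. Then

$$
\pi_1(I_i)\le e^{|i-k|}\pi_1(I_k)\qquad\text{for all }i.\tag{9}
$$

For each $\varepsilon>0$, the support property gives a cell within $\varepsilon$ of $h^\circ$ with mass at least $c_\varepsilon s$. Comparing $I_k$ with this cell yields $|ks-h^\circ|\le\varepsilon+s+s\log(1/(c_\varepsilon s))$. Hence $ks\to h^\circ$. Set

$$
y=(k+1)s,\qquad h_2=y+s/2,\qquad\mu_1=y+s.
$$

*Counting pulls.* By (9), condition (4) holds for arm 1 with $I=I_k$ and an absolute constant $D$. In a round $t\in(T/2,T]$ with $N_2(t-1)\le\sqrt T$, the count $n$ of arm 1 satisfies $T/4\le n+1\le T$ for large $T$. Since $I_k$ lies strictly below $y$, Lemma 1 verifies the hypothesis of Lemma 2 with $\tau=T$ and $\rho=(\log T)^{-C}$.

Let $F$ and $g$ refer to the prior on $[l_2,h_2]$. Then

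$$
q=T\rho F(s/2)=\tfrac14\rho\,g\big(\log(2\sqrt T)\big).
$$

Lemma 4 bounds $\log g$ uniformly in $h_2$, and $\log(1/\rho)=O(\log\log T)$ is of smaller order. Lemma 2 now gives both bounds.

For the last assertion, take $h_2=\mu_1=h^\circ$, $y=h^\circ-s$ and $I=[h^\circ-2s,y)$. The density assumption gives $\pi_1(I)\ge cs$ and $\pi_1([h^\circ-js,h^\circ+js])\le Cjs$ for all $j$. So (4) holds, and the same argument applies with $q=\rho\,g(\log\sqrt T)$. □

## 5. THOMPSON SAMPLING WITH TAPERED PRIORS

We now analyze a family of rules that contains B-TS and attains the bounds of Theorem 1.

DEFINITION 3 (TAPERED RULE). *Let $r:[0,\infty)\to(0,1]$ be nonincreasing, with $\liminf_{u\to\infty}u\,r(u)>0$. Put*

$$
\psi(u)=\int_0^ur(t)\,dt,\qquad f(x)=x\,e^{\psi(\log(1/x))}\quad(0<x\le1).
$$

*The tapered rule assigns to $[l,h]$ the density proportional to $f(h-\theta)$.*

The choice $r\equiv1$ gives B-TS. For $0<x\le x'\le1$, the definition implies

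$$
1\le f(x')/f(x)\le(x'/x)^{1-r(\log(1/x))}\le x'/x.\tag{10}
$$

Also $x\le f(x)\le1$, so a subinterval of $[l,h]$ of length $z$ has prior mass at least $z^2/2$.

Write $\lambda=\log T$. For a given instance and arm $a$, define

$$
\Lambda_T=\lambda+\frac{\lambda^{1-r(\lambda)}}{r(\lambda)},\qquad Q_T=\max_{\tau\in\{1,\dots,T\}}\tau\,\pi_a\big([\mu^*-\tau^{-1/2},1]\big).
$$

Note that $\Lambda_T=O(\log^2T)$ and $1\le Q_T\le T$.

THEOREM 2. *TS with a tapered rule has the following properties for each suboptimal arm $a$.*

*(a) $\mathbb E[N_a(T)]\le C\Lambda_T/\Delta_a^2$, where $C$ depends only on $\kappa$.*

*(b) On a fixed instance, $\limsup_T\mathbb E[N_a(T)]/\log T\le1/KL(\mu_a,\mu^*)$. If $h_a<\mu^*$, then $\mathbb E[N_a(T)]$ is bounded in $T$.*

*(c) Fix $[l_a,h_a]$ and $\mu_a<h_a$. Uniformly over instances with intervals in $[\kappa,1-\kappa]$ and $\mu^*\ge h_a$,*

$$
\mathbb E[N_a(T)]\le(1+o(1))\frac{\psi(\frac12\log T)}{KL(\mu_a,h_a)}+O(\log\log T).
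$$

*(d) Fix all intervals and $\mu_a$, with $\max(\mu_a,l_{max})<h_a$. Let the other means depend on $T$ in such a way that $\mu^*\to h_a$. Then*

$$
\mathbb E[N_a(T)]=(1+o(1))\frac{\log Q_T}{KL(\mu_a,h_a)}+O(\log\log T).
$$

We prepare the proof with three lemmas. Let $U_T(\varepsilon)$ be the expected number of rounds $t\le T$ in which $\max_b\theta_b(t)\le\mu^*-\varepsilon$.

LEMMA 5. *For $0<\varepsilon\le1$, we have $U_T(\varepsilon)\le C\min(\varepsilon^{-4},\Lambda_T\varepsilon^{-2})$.*

PROOF. Let arm 1 be optimal and put $y=\mu^*-\varepsilon$. We may assume $y\ge l_1$, since otherwise $U_T(\varepsilon)=0$. Let $\omega_n$ be the posterior odds of $\{\theta_1\le y\}$ against $\{\theta_1>y\}$ after $n$ pulls.

We start with the argument of Agrawal and Goyal [1]. Condition on the tables and the past. At count $n$, the probability that all samples are at most $y$ is at most $\omega_n$ times the probability that arm 1 is pulled. Arm 1 is pulled at most once at each count. Hence

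$$
U_T(\varepsilon)\le\sum_{n<T}\mathbb E[\min(\omega_n,T)].
$$

Let $J=[\mu^*-v\varepsilon/2,\mu^*-v\varepsilon/4]$. Then $\pi_1(J)\ge c\varepsilon^2$ and

$$
\omega_n\le\int_{\theta\le y}\frac{L_n(\theta)}{\int_JL_n\,d\pi_1}\,\pi_1(d\theta).\tag{11}
$$

Write $\theta=\mu^*-x$, so that $x\ge\varepsilon$. Jensen's inequality gives $1/\int_JL_n\,d\pi_1\le\pi_1(J)^{-2}\int_JL_n^{-1}d\pi_1$. By (3), the integrand in (11) therefore has expectation at most

$$
e^{-nv\varepsilon x/2}/\pi_1(J).\tag{12}
$$

Summing over $n$ proves $U_T(\varepsilon)\le C\varepsilon^{-4}$.

For the second bound we may assume $\varepsilon\ge T^{-1/2}$, because $U_T\le T$. Put $A=4/v^2$ and split the integral in (11) into two parts.

- **Far part: $nx^2>A\lambda$.** Let $z=\max(\varepsilon,\sqrt{A\lambda/n})$, so that $x\ge z$. Except with probability $2e^{-nv^2z^2/2}\le2T^{-2}$, we have $|\hat\mu_n-\mu^*|\le vz/2$. For $\theta'\in J$, inequality (2) then gives
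$$
KL(\hat\mu_n,\theta)-KL(\hat\mu_n,\theta')\ge2(7z/8)^2-vz^2\ge z^2.\tag{13}
$$
This part of (11) is then at most $T^{-A}/\pi_1(J)\le CT^{1-A}$. Including the exceptional events, its total contribution to $\sum_{n<T}\mathbb E[\min(\omega_n,T)]$ is $O(1)$.

- **Near part: $nx^2\le A\lambda$.** Let $b=h_1-\mu^*$. By (10), the prior density at $\theta$ divided by $\pi_1(J)$ is at most
$$
\frac4{v\varepsilon}\cdot\frac{f(b+x)}{f(b+\varepsilon)}\cdot\frac{f(b+\varepsilon)}{f(b+v\varepsilon/4)}\le\frac C\varepsilon\Big(\frac x\varepsilon\Big)^{1-r(\lambda)}.
$$
The sum of $e^{-nv\varepsilon x/2}$ over $0\le n\le A\lambda/x^2$ is at most $C\min(1/(\varepsilon x),\lambda/x^2)$. By (12) and the substitution $x=\varepsilon\xi$, the total contribution is at most
$$
\frac C{\varepsilon^2}\int_1^\infty\xi^{1-r(\lambda)}\min\Big(\frac1\xi,\frac\lambda{\xi^2}\Big)d\xi\le\frac C{\varepsilon^2}\Big(\lambda+\frac{\lambda^{1-r(\lambda)}}{r(\lambda)}\Big).
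$$

Adding the two parts completes the proof. □

LEMMA 6. *Every suboptimal arm satisfies $\mathbb E[N_a(T)]\le C\Lambda_T/\Delta_a^2$.*

PROOF. Put $\varepsilon=\Delta_a/2$, and again assume $\varepsilon\ge T^{-1/2}$. Pulls with $\theta_a(t)\le\mu^*-\varepsilon$ contribute at most $U_T(\varepsilon)$. Pulls at counts $n<2\lambda/\varepsilon^2$ contribute $O(\lambda/\varepsilon^2)$. By Hoeffding's inequality, pulls at counts with $|\hat\mu_{a,n}-\mu_a|>v\varepsilon/2$ contribute $O(\varepsilon^{-2})$.

Consider any other count. The points within $v\varepsilon/2$ of $\mu_a$ have prior mass at least $c\varepsilon^2$. The calculation (13), with $z=\varepsilon$ and center $\mu_a$, bounds the posterior mass above $\mu_a+\varepsilon$ by $C\varepsilon^{-2}e^{-n\varepsilon^2}\le C/T$. The remaining pulls thus contribute $O(1)$. □

LEMMA 7. *Fix $[l_a,h_a]$, $\mu_a$, $z\in(\mu_a,1)$ and $\eta>0$. Uniformly over instances with $\mu^*\ge z$,*

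$$
\mathbb E[N_a(T)]\le(1+\eta)\frac{\log Q_T+3\log\log T}{KL(\mu_a,z)}+C.
$$

PROOF. Choose $\varepsilon<(z-\mu_a)/2$ so small that

$$
k:=KL(\mu_a+\varepsilon,z-\varepsilon)-4\varepsilon^2/v\ge KL(\mu_a,z)/(1+\eta).
$$

Pulls with $\theta_a(t)\le z-\varepsilon$ contribute $O(1)$ by Lemma 5. Pulls at counts with $|\hat\mu_{a,n}-\mu_a|>\varepsilon$ contribute $O(1)$ by Hoeffding's inequality.

At every other count $n$, inequality (2) gives $\int L_n\,d\pi_a\ge ce^{-4n\varepsilon^2/v}$. The posterior restricted to $(z-\varepsilon,1]$ is therefore dominated by the measure $Ce^{-nk}\pi_a$. Let $M_t=\max_{b\ne a}\theta_b(t)$, which is independent of $\theta_a(t)$ given the past. A pull requires $\theta_a(t)\ge M_t$. For each integer $n_0\ge0$, we conclude that

$$
\mathbb E[N_a(T)]\le C+n_0+Ce^{-n_0k}\int\sum_{t\le T}\mathbb P(M_t\le\theta)\,\pi_a(d\theta).\tag{14}
$$

If $M_t\le\theta$, then either all samples are at most $\theta$ or arm $a$ is pulled. Since $\Delta_a\ge z-\mu_a$, Lemmas 5 and 6 give

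$$
\sum_{t\le T}\mathbb P(M_t\le\theta)\le C\Lambda_T\min\big(T,(\mu^*-\theta)_+^{-2}\big),
$$

where $0^{-2}=\infty$. Moreover,

$$
\int\min\big(T,(\mu^*-\theta)_+^{-2}\big)\pi_a(d\theta)=\int_0^T\pi_a([\mu^*-t^{-1/2},1])\,dt\le(2+\lambda)Q_T.
$$

The integral in (14) is thus at most $C\lambda^3Q_T$. Take $n_0=\lceil\log(\lambda^3Q_T)/k\rceil$. □

PROOF (**Proof of Theorem 2**). Part (a) is Lemma 6.

For (b), apply Lemma 7 with $z=\mu^*$ and use $Q_T\le T$. If $h_a<\mu^*$, then $\mathbb E[N_a(T)]\le U_T(\mu^*-h_a)$, which is bounded by Lemma 5.

For (c), inequality (10) gives $\pi_a([h_a-w,h_a])\asymp wf(w)$ on $(0,1]$, where $\asymp$ denotes equality up to constant factors. Hence $Q_T\le Ce^{\psi(\lambda/2)}$ whenever $\mu^*\ge h_a$. Apply Lemma 7 with $z=h_a$.

The upper bound in (d) follows from Lemma 7 by letting $z\uparrow h_a$. For the lower bound, let $\tau$ attain the maximum defining $Q_T$, and put $y=\mu^*-\tau^{-1/2}$. We may restrict attention to those $T$ with $\log Q_T\ge C'\log\log T$, for a large constant $C'$, since the claim is trivial for the others. Then $\tau\ge Q_T\to\infty$ and $y\to h_a$.

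For $b\ne a$, put $e_b=\min(y,h_b)$. Since $l_{max}<h_a$, there is $c_0\in(0,1/2]$ such that eventually $e_b-l_b\ge2c_0$ for all $b$. Given $n<\tau$, let $s=(n+1)^{-1/2}$. The point $\min(\mu_b,e_b)$ is within $s$ of $\mu_b$. Choose a subinterval of $[l_b,e_b]$ of length $2c_0s$ containing this point, and let $I$ be its lower half. Then $I$ is within $2s$ of $\mu_b$, strictly below $y$, and at least $c_0s$ below $h_b$.

By (10), the prior density within $js$ of $\mu_b$ is at most $1+(j+2)/c_0$ times its minimum on $I$. So (4) holds with a constant $D$. Lemma 1, applied to each $b\ne a$, verifies the hypothesis of Lemma 2 with $\rho=(\log T)^{-C}$. Taking $C'>C$ ensures that $q=\rho Q_T\to\infty$. Lemma 2 and $N_a(T)\ge N_a(\tau)$ complete the proof. □

COROLLARY 1 (THEOREM 1 IS TIGHT). *For each $\alpha\in[0,1]$ there is an $\alpha$-safe local rule with the following property. For fixed $[l_a,h_a]$ and $\mu_a<h_a$, uniformly over instances with intervals in $[\kappa,1-\kappa]$ and $\mu^*\ge h_a$,*

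$$
\mathbb E[N_a(T)]\le\begin{cases}(1+o(1))\,\varphi(T)/KL(\mu_a,h_a)&\text{if }\alpha=0,\\O((\log T)^{1-\alpha})&\text{if }0<\alpha<1,\\O(\log\log T)&\text{if }\alpha=1.\end{cases}
$$

PROOF. For $\alpha=0$, take

$$
r(u)=\frac{\log\log(u+16)}{\log(u+16)},
$$

which is decreasing with values in $(0,1)$. Then $\lambda^{-r(\lambda)}/r(\lambda)\sim1/\log\log\lambda$, so $\Lambda_T=O(\lambda)$. Also $\psi(u)\sim u\,r(u)$, so $\psi(\lambda/2)\sim\varphi(T)$.

For $\alpha>0$, take $r(u)=(1+u)^{-\alpha}$. Then $\Lambda_T=O(\lambda^{1+\alpha})$. Here $\psi(u)=O(u^{1-\alpha})$ if $\alpha<1$, and $\psi(u)=\log(1+u)$ if $\alpha=1$. In each case apply Theorem 2(a) and (c). □

COROLLARY 2 (B-TS). *B-TS is $0$-safe and satisfies Theorem 2(b). In the setting of Theorem 2(d), for each $\beta>0$,*

$$
\lim_{T\to\infty}\frac{KL(\mu_a,h_a)\,\mathbb E[N_a(T)]}{\log T}=\begin{cases}\min(\beta,1/2)&\text{if }\mu^*=h_a+T^{-\beta},\\1/2&\text{if }\mu^*=h_a,\\\max(1-\beta,1/2)&\text{if }\mu^*=h_a-T^{-\beta}.\end{cases}
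$$

PROOF. For $r\equiv1$ we have $\Lambda_T=\lambda+1$. With $m=\mu^*-h_a\to0$, the uniform prior gives $Q_T\asymp\max_{\tau\le T}(\sqrt\tau-m\tau)$. This has order $\min(\sqrt T,1/m)$ if $m>0$, and order $\sqrt T+|m|T$ if $m\le0$. Apply Theorem 2(d). □

**Remark (revisiting the conjecture).** The conjecture of [15] can be read in two ways. On each fixed instance, B-TS meets the bounds of [15, Theorem 4] to leading order, by Theorem 2(b). That theorem counts zero margin as part of its logarithmic case. However, its bound (1) is uniform in the margin, and B-TS has no such bound, even if the constants may depend on the gap. The example of Section 3 is a single instance on which the two algorithms have regret of different orders.

## 6. CONCLUSION

We determined how well Thompson sampling can exploit a causal bound in a Bernoulli bandit when the bound enters only through the prior of its own arm. The uniform prior pays half the Lai–Robbins cost at zero margin. Among local rules that keep the standard finite-time guarantee, the best possible improvement, uniformly over nonnegative margins, is the factor $\log\log\log T/\log\log T$. The $\log\log T$ order of B-kl-UCB is attainable with a guarantee of $O(\log^2T/\Delta_a^2)$, and the exponent 2 of the logarithm cannot be lowered.

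These rates are asymptotic and do not contradict the good performance of B-TS at moderate horizons reported in [15]. The lower bound does not cover priors that depend on the horizon or on the intervals of other arms, or priors under which the arms are dependent. Whether such priors can match both guarantees of B-kl-UCB remains open.

## REFERENCES

[1] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In *AISTATS*, 2013.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NIPS*, 2013.

[4] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41(3):1516–1541, 2013.

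[5] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[6] X. Gong, W. You, and J. Zhang. Efficient transfer learning via causal bounds. arXiv:2308.03572.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

[9] E. Kaufmann, N. Korda, and R. Munos. Thompson sampling: An asymptotically optimal finite-time analysis. In *ALT*, 2012.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[11] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. In *NIPS*, 2014.

[12] C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. In *ALT*, 2016.

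[13] N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai. Bandits with mean bounds. arXiv:2002.08405.

[14] K. Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.

[15] J. Zhang and E. Bareinboim. Transfer learning in multi-armed bandit: A causal approach. In *1st Workshop on Transfer in Reinforcement Learning, AAMAS*, 2017.
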